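# A Short Regret Proof for Distributed Sharing of Fluctuating Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes in a renewable energy network must share an uncertain supply while observing one loss value per round. Cheng, Tsetis, and Maghsudi proposed the DRS algorithm for this task and stated bounds on its dynamic regret and constraint violation. We give a short analysis based on a reflection of the sphere and a telescoping sum, with no smoothed loss, Stokes' theorem, or saddle-point argument. The original statement needs a correction, because DRS proposes one allocation and plays a rescaled one. For the unchanged algorithm, we prove the regret bound for the proposals against every comparator sequence, while the played allocations have zero violation. Counterexamples show that neither sequence satisfies both bounds in general. After one half-space is added to the projection step, the same proof gives both bounds for the played allocations against every feasible comparator sequence. The bounds have no logarithmic factors.

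## I. Introduction

Distributed energy resources, such as rooftop solar panels, produce an output that varies with time and weather. Neighboring nodes can reduce shortage and waste by sharing energy. However, a node rarely knows its neighbors' demands, and it cannot distribute more than it generates. It therefore faces a bandit convex optimization (BCO) problem with a time-varying hard constraint.

Cheng, Tsetis, and Maghsudi [1], extending [2], address this problem with the Distributed Resource Sharing (DRS) algorithm. Their main theorem [1, Theorem 1] states that, over $T$ rounds and for comparators of path-length $P_T$,

$$
\begin{aligned}
\text{regret}&\le\tilde O\big((1+P_T)^{1/2}T^{1/2}+(1+P_T)^{1/4}T^{3/4}\big),\\
\text{violation}&\le\tilde O\big([(1+P_T)^{1/2}T+(1+P_T)^{1/4}T^{5/4}]^{1/2}\big).
\end{aligned}\tag{1}
$$

This paper identifies the sense in which (1) holds and proves it by elementary means.

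### A. Related Work

Zinkevich [3] bounds the dynamic regret of projected gradient descent by telescoping squared distances. Our Lemma 2 is his argument with moving sets. Flaxman *et al.* [4] introduce the one-point gradient estimator and the shrunken action set. They use Stokes' theorem to identify the estimator's mean with the gradient of a smoothed loss. The monographs [5], [6] follow the same route.

The closest analysis is that of Zhao *et al.* [7]. They obtain regret $O((1+P_T)^{1/4}T^{3/4})$ on a fixed action set by smoothing the loss and splitting the regret into three sums. They also adapt the ensemble method of [8] to bandit feedback. Reference [1] combines their decomposition with the regularized Lagrangian of [9], [10].

Among works on constraints, [11] studies dynamic regret against comparators that are feasible in each round, under full information. Reference [12] convexifies the loss of a rescaled action using the Minkowski functional. In our setting, that functional blows up as the generation tends to zero. We use the familiar alternative of projecting onto currently feasible points.

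Up to constants, the inequality in our Lemma 1 is a known consequence of smoothing [4], [6]. Pairing sample points is also familiar from two-point estimators [13]. We are not aware of an earlier occurrence of the reflection proof given here.

### B. Contributions

- We analyze the one-point estimator with one application of the definition of convexity. No derivative is taken.
- We prove the bounds (1), in a sharper form, for DRS with its original hyperparameters. Regret is evaluated at the proposals, as in the formulas of [1], and violation at the played allocations.
- The same argument covers a capped version of DRS, in which feedback, regret, and violation all refer to the played allocations. It needs no lower bound on the generation.
- We show that (1) is false for the original algorithm if both quantities refer to the same sequence. Some correction is therefore unavoidable.

**Table I. Comparison of the analyses.**

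| Reference | Energy constraint | Smoothing and Stokes' theorem | Saddle-point analysis |
|---|---|---|---|
| [7] | Not covered | Used | Not used |
| [1] | Covered | Used | Used |
| This paper | Covered | Not used | Not used |

Section II gives the model, and Section III states the guarantees. Section IV presents the counterexamples, and Section V concludes. The proofs are collected in the Appendix.

## II. Problem Formulation

The guarantees concern one node at a time, so we fix a node and omit its index. Let $n$ be the size of its neighborhood, including itself. In round $t$, the node learns its generation $d_t\ge0$ and selects an allocation $x\in\mathcal X\subseteq\mathbb R_+^n$. With $s(x)=\sum_jx(j)$, the constraint and the loss are

$$
g_t(x)=s(x)-d_t\le0,\qquad
f_t(x)=\frac1n\sum_{j=1}^n\Big(1-\frac{m_{j,t}+x(j)}{l_{j,t}}\Big)^+ .
$$

Here $l_{j,t}$ is the demand of node $j$, and $m_{j,t}\ge0$ is the energy allocated to $j$ by the other nodes. Each summand is the positive part of an affine function. Hence the next assumption holds with $F=1$ and $L=1/\min_{j,t}l_{j,t}$. Our upper bounds use nothing else about the loss.

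**Assumption 1.** On $\mathcal X$, each $f_t$ is convex and $L$-Lipschitz, and $|f_t|\le F$.

**Assumption 2.** The set $\mathcal X$ is closed and convex. It lies in a ball of radius $R$ and contains a ball $c+r\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. It also contains the origin.

The last condition is implicit in [1], whose algorithm scales allocations toward zero. Put $S=\max_{\mathcal X}s$. Then $r\le S$, and

$$
\|x\|\le s(x)\le S\qquad(x\in\mathcal X).\tag{2}
$$

For actions $y_t$ and comparators $u_t\in\mathcal X$, define

$$
\mathrm{Reg}_T(y)=\mathbb E\sum_{t=1}^T\big(f_t(y_t)-f_t(u_t)\big),\qquad
V_T(y)=\sum_{t=1}^Tg_t(y_t)^+,\qquad
P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

The comparators are *feasible* if $s(u_t)\le d_t$ for all $t$.

In each round, the node draws a uniform unit vector $e_t$, independently of the past and of $(f_t,d_t,u_t)$. We write $\mathbb E_t$ for the average over $e_t$ alone. The triple $(f_t,d_t,u_t)$ may depend on the past, so neighbors may react to earlier allocations.

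## III. Proposed Solution

### A. Distributed Resource-sharing Algorithm

Let $P\ge0$ be a bound on the path-length. For constants $a,b>0$, set

$$
A=\frac{R^2}2+RP,\qquad
\delta_t=a\Big(\frac At\Big)^{1/4},\qquad
\eta_t=b\Big(\frac At\Big)^{3/4},\qquad
\xi_t=\frac{\delta_t}r.\tag{3}
$$

The choice in [1] is $P=P_T$, $a=((n-1)F/\tilde L)^{1/2}$, and $b=((n-1)F\tilde L)^{-1/2}$, where $\tilde L=3L+LR/r$.

**Algorithm 1: DRS [1], round $t$.**

1. Project: $z_t=\Pi_{Z_t}(z_{t-1}-\eta_t\Gamma_{t-1})$, where $Z_t=\xi_tc+(1-\xi_t)\mathcal X$.
2. Propose $x_t=z_t+\delta_te_t$.
3. Adjust: play $x_t'=x_t$ if $s(x_t)\le d_t$, and $x'_t=d_tx_t/s(x_t)$ otherwise.
4. Set $q_{t+1}=\big(q_t+\gamma_{t+1}(g_t(x'_t)-\beta_{t+1}q_t)\big)^+$.
5. Set $\Gamma_t=\frac n{\delta_t}\big(f_t(x_t)+q_{t+1}g_t(x_t)\big)e_t$.

We fix three conventions that [1] leaves implicit. First, the set $\mathcal X$ is shrunk about the center of its inner ball, which keeps $x_t$ in $\mathcal X$. Second, shrinking requires $\xi_t\le1$. The recursion therefore starts at the first such round $t_0$, from any point of $Z_{t_0}$, and earlier proposals are arbitrary points of $\mathcal X$. Third, the dual variable starts at zero.

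Step 3 gives $g_t(x'_t)\le0$. By induction, Step 4 then gives

$$
q_t=0\quad\text{for all }t,\tag{4}
$$

whatever the positive parameters $\beta_t,\gamma_t$ are.

*Capped DRS* keeps Steps 1–3 and the hyperparameters (3), but uses

$$
Z_t=\xi_tc+\big\{y\in(1-\xi_t)\mathcal X:\ s(y)\le(d_t-\xi_tS)^+\big\},\qquad
\Gamma_t=\frac n{\delta_t}f_t(x'_t)\,e_t.\tag{5}
$$

Thus, it adds one half-space to the projection and uses the loss of the played allocation. It needs no new information, since Step 3 already uses $d_t$.

#### 1) Performance Guarantees

Below, $O(\cdot)$ hides constants that depend only on $n,F,L,R,r,S,a,b$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the hyperparameters (3).*

*(i) For every comparator sequence in $\mathcal X$ with $P_T\le P$, DRS satisfies*

$$
\mathrm{Reg}_T(x)\le O\big((1+P)^{1/4}T^{3/4}\big),\qquad V_T(x')=0.
$$

*(ii) For every feasible comparator sequence with $P_T\le P$, capped DRS satisfies*

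$$
\mathrm{Reg}_T(x')\le O\big((1+P)^{1/4}T^{3/4}\big),\qquad V_T(x')=0.
$$

*Proof.* See Appendix B. ∎

**Remark 1.** With $P=P_T$, these estimates imply the two rates in (1). With $P=0$, they give regret $O(T^{3/4})$ against a fixed comparator.

**Remark 2.** Part (i) follows the printed estimator and regret of [1]. Both involve $f_t(x_t)$, which the node does not observe when the adjustment is active. Part (ii) is therefore the operational guarantee. Its feasibility hypothesis is also used in the proof in [1], although the statement there omits it. If all of $\mathcal X$ is feasible in every round, the two algorithms coincide and $x_t'=x_t$.

### B. Meta Algorithm for Non-stationary DRS

The MA-NSDRS algorithm of [1] runs $K=\lceil\frac12\log_2(1+T)\rceil+1$ copies of Step 1. Copy $k$ has iterate $z_t^k$ and step size $\eta_t^k=2^{k-1}b\,t^{-3/4}$, for a constant $b>0$. All copies use the same $\Gamma_t$. Step 2 is applied to $z_t=\sum_k\omega_t^kz_t^k$, where

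$$
\omega_{t_0}^k=\frac{K+1}{Kk(k+1)},\qquad
\omega_{t+1}^k\propto\omega_t^k\exp(-\epsilon\ell_t^k),\qquad
\ell_t^k=\langle\Gamma_t,z_t^k-z_t\rangle .
$$

Its capped version uses (5).

#### 1) Performance Guarantees

**Theorem 2.** *Let Assumptions 1 and 2 hold. Take $\epsilon=T^{-3/4}$, and define $\delta_t,\xi_t$ as in (3) with any $A\in[R^2/2,\ R^2/2+RP]$. Then parts (i) and (ii) of Theorem 1 hold for MA-NSDRS and its capped version, respectively, with regret $O((1+P)^{1/2}T^{3/4})$.*

*Proof.* See Appendix C. ∎

This is the rate of [1, Theorem 2]. The choice $A=R^2/2$ requires no knowledge of the path-length.

## IV. Counterexamples

Consider two nodes, of which the second generates and sends nothing. The action set of the first is the triangle with vertices $0$, $u=(1,0)$, and $w=(0,3)$.

**Proposition 1.** *In this network, with the hyperparameters (3) and $P=P_T$, the following hold.*

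*(a) There is an instance with a fixed feasible comparator on which DRS has $\mathbb E V_T(x)=\Omega(T^{3/4})$, with or without the adjustment step.*

*(b) There is an instance with a fixed infeasible comparator on which every action sequence $y$ in $\mathcal X$ has $8\,\mathrm{Reg}_T(y)+\mathbb EV_T(y)\ge2T$.*

*(c) For infinitely many $T$, there is an instance with feasible comparators and $P_T=\sqrt{10}$ on which uncapped DRS has $\mathrm{Reg}_T(x')=\Omega(T)$. This remains true if Step 5 uses $f_t(x_t')$.*

*Proof.* See Appendix D. ∎

Part (a) shows that the proposals do not obey the violation bound in (1), which is $\tilde O(T^{5/8})$ when $P_T=0$. Parts (b) and (c) show that Theorem 1(ii) fails if either the feasibility hypothesis or the cap is removed.

## V. Conclusion

The adjustment step of DRS keeps its dual variable at zero, so no primal-dual analysis is needed. The regret bound then follows from a reflection inequality and a telescoping sum. The original algorithm does not meet both stated bounds on a single sequence of allocations, whereas the capped algorithm does so against all feasible comparators. The guarantees remain local to each node, and bounds against a jointly optimal network allocation are a natural next question.

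## Appendix

### A. Auxiliary Results

**Lemma 1 (Reflection).** *Let $f$ be convex and $L$-Lipschitz on $\mathcal X$, and let $z+\delta\mathbb B\subseteq\mathcal X$. For a uniform unit vector $e$, put $x=z+\delta e$ and $\Gamma=\frac n\delta f(x)e$. Then, for every $v\in\mathcal X$,*

$$
\mathbb Ef(x)-f(v)\le\mathbb E\langle\Gamma,z-v\rangle+3L\delta .
$$

*Proof.* The case $v=z$ is immediate. Otherwise, put

$$
p=v-z,\qquad \lambda=\frac{2\delta\langle e,p\rangle}{\|p\|^2},\qquad \Delta=f(v)-f(z)+2L\delta .
$$

The point $\bar x=x-\lambda p$ is the mirror image of $x$ in the hyperplane through $z$ orthogonal to $p$.

Suppose that $\lambda\ge0$. The segments $[x,z]$ and $[\bar x,v]$ meet at

$$
y=\frac{x+\lambda z}{1+\lambda}=\frac{\bar x+\lambda v}{1+\lambda},
$$

and $(1+\lambda)\|x-y\|=\lambda\delta$. The Lipschitz bound on the first segment and convexity on the second give

$$
(1+\lambda)f(x)-\lambda L\delta\le(1+\lambda)f(y)\le f(\bar x)+\lambda f(v).
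$$

Since $f(x)\ge f(z)-L\delta$, it follows that $f(x)-f(\bar x)\le\lambda\Delta$. Multiplying by $\langle e,p\rangle\ge0$ yields

$$
\big(f(x)-f(\bar x)\big)\langle e,p\rangle\le2\delta\Delta\,\frac{\langle e,p\rangle^2}{\|p\|^2}.
$$

Reflecting $e$ changes neither side, so this inequality holds for every $e$.

Now take expectations. Reflection preserves the law of $e$, so the left side has mean $2\,\mathbb E[f(x)\langle e,p\rangle]$. The right side has mean $2\delta\Delta/n$. Hence $\mathbb E\langle\Gamma,v-z\rangle\le\Delta$. Together with $f(x)\le f(z)+L\delta$, this proves the claim. ∎

**Lemma 2 (Telescoping, after [3]).** *Let $Z_t\subseteq\mathcal X$ be closed convex sets with $z_t,v_t\in Z_t$. Suppose that $z_{t+1}=\Pi_{Z_{t+1}}(z_t-\eta_{t+1}\Gamma_t)$, with positive nonincreasing step sizes. Then*

$$
\sum_{t=t_0}^T\langle\Gamma_t,z_t-v_t\rangle\le\frac{2R}{\eta_{T+1}}\Big(R+\sum_{t=t_0}^{T-1}\|v_{t+1}-v_t\|\Big)+\sum_{t=t_0}^T\frac{\eta_t}2\|\Gamma_t\|^2 .
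$$

*Proof.* We may take $Z_{T+1}=Z_T$ and $v_{T+1}=v_T$. Put $\rho_t=\|z_t-v_t\|\le2R$ and $\sigma_t=\|z_t-\eta_{t+1}\Gamma_t-v_t\|$. Projection onto $Z_{t+1}$ does not increase the distance to $v_{t+1}$, so $\rho_{t+1}-\sigma_t\le\|v_{t+1}-v_t\|$. Using $\rho_{t+1}^2-\sigma_t^2\le2\rho_{t+1}(\rho_{t+1}-\sigma_t)$ and expanding $\sigma_t^2$, we obtain

$$
\rho_{t+1}^2\le\rho_t^2-2\eta_{t+1}\langle\Gamma_t,z_t-v_t\rangle+\eta_{t+1}^2\|\Gamma_t\|^2+4R\|v_{t+1}-v_t\|.\tag{6}
$$

Divide by $2\eta_{t+1}$ and sum. Since $1/\eta_t$ is nondecreasing, the terms $(\rho_t^2-\rho_{t+1}^2)/(2\eta_{t+1})$ add up to at most $2R^2/\eta_{T+1}$. ∎

### B. Proof of Theorem 1

Step 3 gives $V_T(x')=0$ in both parts. We prove the regret bound in (ii) and deduce (i). Write $\theta_t=\xi_tS$, so that $\delta_t\le\theta_t$.

**Comparators.** For $t\ge t_0$, shorten $u_t$ by $\theta_t$ and shift it:

$$
y_t=\Big(1-\frac{\theta_t}{\|u_t\|}\Big)^+u_t,\qquad v_t=\xi_tc+y_t,
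$$

with $y_t=0$ if $u_t=0$. We claim that

$$
v_t\in Z_t,\qquad\|v_t-u_t\|\le2\theta_t,\qquad\sum_{t=t_0}^{T-1}\|v_{t+1}-v_t\|\le P_T+2S.\tag{7}
$$

By (2), the factor multiplying $u_t$ is at most $1-\xi_t$, so $y_t\in(1-\xi_t)\mathcal X$. By (2) and feasibility, $s(y_t)\le(s(u_t)-\theta_t)^+\le(d_t-\theta_t)^+$. This gives the first claim. The second follows from $\|\xi_tc\|\le\theta_t$.

For the third, two vectors at angle $\alpha$ satisfy

$$
\|y-y'\|^2=(\|y\|-\|y'\|)^2+2\|y\|\|y'\|(1-\cos\alpha).
$$

Shortening both by the same amount, stopping at zero, increases neither term. Replacing $\theta_t$ by $\theta_{t+1}$ moves each summand of $v_t$ by at most $\theta_t-\theta_{t+1}$. Hence $\|v_{t+1}-v_t\|\le\|u_{t+1}-u_t\|+2(\theta_t-\theta_{t+1})$. Summing and using $\theta_{t_0}\le S$ proves (7).

**One round.** For $t\ge t_0$, we have

$$
\mathbb E_tf_t(x'_t)-f_t(u_t)\le\mathbb E_t\langle\Gamma_t,z_t-v_t\rangle+5L\theta_t.\tag{8}
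$$

To see this, first let $d_t>\theta_t$. By (5), every point of $z_t+\delta_t\mathbb B$ has the form $y+\xi_tp$, with $y\in(1-\xi_t)\mathcal X$, $s(y)\le d_t-\theta_t$, and $p\in c+r\mathbb B\subseteq\mathcal X$. Such a point lies in $\mathcal X$ and is feasible. Thus $x'_t=x_t$, and (8) follows from Lemma 1 and (7).

If $d_t\le\theta_t$, then $Z_t=\{\xi_tc\}$, so the inner product vanishes. By (2), both $x'_t$ and $u_t$ have norm at most $\theta_t$. The left side of (8) is then at most $2L\theta_t$.

**Summation.** A round $t<t_0$ costs at most $2LS\le2L\theta_t$. For the other rounds, sum (8) and apply Lemma 2, using (7) and $\|\Gamma_t\|\le nF/\delta_t$. This gives

$$
\mathrm{Reg}_T(x')\le5L\sum_{t=1}^T\theta_t+\frac{2R(R+P+2S)}{\eta_{T+1}}+\frac{n^2F^2}2\sum_{t=1}^T\frac{\eta_t}{\delta_t^2}.
$$

By (3), both $\theta_t$ and $\eta_t/\delta_t^2$ are constant multiples of $(A/t)^{1/4}$. The middle term is $O(A\cdot(T/A)^{3/4})$. All three terms are therefore $O(A^{1/4}T^{3/4})$, which proves (ii).

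**Part (i).** Run capped DRS on the same losses, with every $d_t$ replaced by $S$. The half-space in (5) is then redundant, no proposal is rescaled, and every comparator is feasible. By (4), this run produces exactly the proposals of DRS. Hence (ii) implies (i). ∎

The origin plays no essential role in the regret bound of (i). When $d_t=S$, the choice $v_t=\xi_tc+(1-\xi_t)u_t$ satisfies (7) even if $0\notin\mathcal X$.

### C. Proof of Theorem 2

We use the ensemble argument of [7], [8]. The average $z_t$ lies in $Z_t$ and is fixed before $e_t$ is drawn, so (8) still holds. Its error terms, together with the rounds before $t_0$, contribute $O((1+P)^{1/4}T^{3/4})$.

Hoeffding's lemma [14, Lemma A.1] states that a mean-zero variable $Y$ with $|Y|\le M$ satisfies $\mathbb E\exp(\epsilon Y)\le\exp(\epsilon^2M^2/2)$. Here $\sum_k\omega_t^k\ell_t^k=0$ and $|\ell_t^k|\le M_t:=2RnF/\delta_t=O(t^{1/4})$. The normalizer of the weight update is thus at most $\exp(\epsilon^2M_t^2/2)$. Since $\omega_{T+1}^k\le1$,

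$$
\sum_t\langle\Gamma_t,z_t-z_t^k\rangle\le\frac{\ln(k(k+1))}\epsilon+\frac\epsilon2\sum_tM_t^2=O(kT^{3/4}).
$$

Add Lemma 2 for copy $k$ and use (7). On every sample path and for every $k$,

$$
\sum_t\langle\Gamma_t,z_t-v_t\rangle\le O\big((2^k+2^{-k}(1+P_T))\,T^{3/4}\big).
$$

Because $P_T\le2RT$, some $k\le K$ has $2^{k-1}$ within a factor of two of $(1+P_T/(2R))^{1/2}$. This choice proves (ii). Part (i) follows as in Appendix B. ∎

### D. Proof of Proposition 1

**Part (a).** Take $d_t=0$ and $u_t=0$. Since $s(z_t)\ge0$, we have $g_t(x_t)^+\ge\delta_ts(e_t)^+$ for $t\ge t_0$, whatever the dual variable is. The mean of the right side is a positive constant times $t^{-1/4}$. Summing proves the claim.

**Part (b).** Take $d_t=1$, demands $(4,4)$, and $u_t=w$. For every $y\in\mathcal X$,

$$
8\big(f_t(y)-f_t(w)\big)=3-s(y)\ge2-g_t(y)^+.
$$

Summing proves the claim.

**Part (c).** We use two types of rounds.

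| Type | $d_t$ | Demands | Loss on $\mathcal X$ |
|---|---|---|---|
| Sunny | $3$ | $(4,4)$ | $1-s(x)/8$ |
| Cloudy | $1$ | $(1,4)$ | $1-(4x(1)+x(2))/8$ |

Rounds before a time $\tau$, chosen below, are sunny and have comparator $w$. From $\tau$ on, independent fair coins determine the types, and the comparator is $u$. These comparators are feasible, and $P_T=\sqrt{10}$. Put $v_t=\xi_tc+(1-\xi_t)w$ and $\rho_t=\|z_t-v_t\|$. We show that the iterate approaches $w$ and then stays near it for too long.

*Before the switch.* In a sunny round, $x'_t=x_t$ and

$$
f_t(x)-f_t(w)=\frac{3-s(x)}8\ge\frac{\|x-w\|}{16}\qquad(x\in\mathcal X).
$$

These rounds therefore contribute nonnegative regret. Moreover, Theorem 1(i) applied to an always sunny run gives $\sum_{t\le T}\mathbb E\|x_t-w\|=o(T)$. Hence $\liminf_t\mathbb E\rho_t=0$ in that run.

*After the switch.* Averaged over the coin, the played loss of a proposal $x$ is $1-\psi(x)/16$, where

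$$
\psi(x)=s(x)+\frac{4x(1)+x(2)}{\max\{1,s(x)\}}.
$$

We have $\psi(w)=4$, $\psi(u)=5$, and $\psi\le7$ on $\mathcal X$.

The averaged feedback is $1-\phi(x)/16$. Here $\phi=\psi$ if Step 5 uses $x'_t$, and $\phi(x)=5x(1)+2x(2)$ if it uses $x_t$. Both functions are smooth near $w$, where their gradients are $(2,1)$ and $(5,2)$, respectively. Each gradient has negative inner product with both edge directions $u-w$ and $-w$. The vector $z_t-v_t$ is a nonnegative combination of these directions.

For $z_t$ near $w$, Taylor's formula gives $\mathbb E[\Gamma_t\mid z_t]=-\nabla\phi(z_t)/16+O(\delta_t)$. Hence there is $h>0$ such that, for large $\tau$ and $t\ge\tau$, the event $\rho_t<h$ implies

$$
\big\langle\mathbb E[\Gamma_t\mid z_t],\,z_t-v_t\big\rangle\ge0\qquad\text{and}\qquad\psi(x_t)\le4.5.
$$

Let $\Phi_t=\min\{\rho_t^2/h^2,1\}$. If $\rho_t\ge h$, then $\Phi_{t+1}\le\Phi_t$. If $\rho_t<h$, we apply (6), whose last two terms are $O(1/t)$. Together, the two cases give

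$$
\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+C/t\qquad(t\ge\tau),
$$

with $C>0$ independent of $\tau$.

The point $z_\tau$ depends only on the earlier, sunny rounds. We can therefore choose arbitrarily large $\tau$ with $\mathbb E\Phi_\tau\le1/20$. Set $T=\lfloor(1+1/(20C))\tau\rfloor$. For $\tau\le t\le T$, we get $\Pr(\rho_t\ge h)\le\mathbb E\Phi_t\le1/10$, and so $\mathbb E\psi(x_t)\le4.75$. Each of these $\Omega(T)$ rounds contributes expected regret at least $(5-4.75)/16=1/64$. ∎

## References

[1] X. Cheng, I. Tsetis, and S. Maghsudi, "Distributed management of fluctuating energy resources in dynamic networked systems," arXiv:2405.19015, 2024.

[2] I. Tsetis, X. Cheng, and S. Maghsudi, "A bandit online convex optimization approach to distributed energy management in networked systems," in *Proc. ICASSP*, 2023.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

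[4] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[5] E. Hazan, *Introduction to Online Convex Optimization*, arXiv:1909.05207, Ch. 6.

[6] T. Lattimore, *Bandit Convex Optimisation*, arXiv:2402.06535, Ch. 5.

[7] P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou, "Bandit convex optimization in non-stationary environments," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[9] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] X. Yi, X. Li, T. Yang, L. Xie, K. H. Johansson, and T. Chai, "Distributed bandit online convex optimization with time-varying coupled inequality constraints," arXiv:1912.03719, 2019.

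[11] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[12] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," arXiv:2406.06506, 2024.

[13] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," in *Proc. COLT*, 2010.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
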